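# How Close to Optimal is the Goemans-Williamson MAX CUT Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Goemans-Williamson algorithm for MAX CUT has performance ratio exactly $\alpha=0.87856\ldots$. By the 2026 proof of the Unique Games Conjecture, beating $\alpha$ by a fixed constant is NP-hard. This leaves room for a margin that vanishes slowly with the size of the graph. We prove that, unless NP has randomized quasipolynomial-time algorithms, no polynomial-time algorithm attains $\alpha+(\log n)^{-c}$ on weighted $n$-vertex graphs, where $c>0$ is an absolute constant. The proof takes as given the NP-hardness of unique games for one fixed choice of parameters. It amplifies this to hardness of MAX CUT at $\alpha+\epsilon$, raising the size of the instance only to the power $\mathrm{poly}(1/\epsilon)$.

## 1 Introduction

The *performance ratio at size $n$* of a MAX CUT algorithm is the infimum, over nonnegatively weighted $n$-vertex graphs, of the expected weight of its cut divided by the weight of a maximum cut. Put $\Gamma(x)=\frac2\pi\arcsin x$. The algorithm of Goemans and Williamson [GW] has ratio at least
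$$\alpha=\min_{0\le x\le1}\frac{1+\Gamma(x)}{1+x}$$
at every size. We write $\rho=0.6891\ldots$ for the minimizer.

Karloff [Karloff] showed that this analysis is tight, even if valid linear constraints are added to the semidefinite program. Khot, Kindler, Mossel and O'Donnell [KKMO], together with [MOO], showed that under the Unique Games Conjecture it is NP-hard to attain $\alpha+\epsilon$ for any fixed $\epsilon>0$. Two recent preprints prove that conjecture [OAI1] and give a direct proof of this consequence [OAI2].

These theorems are stated for fixed $\epsilon$, and smaller margins can be won. There are algorithms that beat $\alpha$ by an amount depending on the maximum degree [FKL, Bu+] or on the dimension of the vector solution [CGL]. Could an algorithm attain $\alpha+1/\log\log n$ on all graphs?

The usual reduction cannot rule this out. To reach $\alpha+\epsilon$ it starts from a unique game with completeness $1-O(\epsilon)$. Such a game is easy unless it has $2^{\Omega(1/\epsilon)}$ labels [CMM], so its long codes have doubly exponential size. The short code [Ba+] is smaller, but has size $2^{(\log K)^d}$ for $K$ labels, where $d$ grows with the required accuracy.

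We will start instead from a game with *constant* completeness error. For $\eta>0$, let $UG(\eta)$ be the statement that linear unique games of value at least $1-\eta$ are NP-hard to distinguish from those of value at most $\eta$. It is made precise in Section 1.1, and it holds for every $\eta$ by [OAI1] and [KKMO].

**Theorem 1.** There is an absolute constant $\eta>0$ such that $UG(\eta)$ implies the following, for some constant $C$. Given a 3SAT formula of size $M\geq2$ and a small enough rational $\epsilon>0$, one can construct in deterministic time $M^{\epsilon^{-C}}$ a graph of total edge weight at most 1 such that:

1. if the formula is satisfiable, some cut has weight at least $\frac{1+\rho}2-\epsilon$;
2. if it is not, every cut has weight at most $\alpha\frac{1+\rho}2+\epsilon$;
3. in both cases, the semidefinite program of [GW] has value at most $\frac{1+\rho}2$.

**Corollary 2.** Under the same hypothesis there are constants $c,C'>0$ with these properties.

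(a) Unless NP has randomized quasipolynomial-time algorithms, no randomized polynomial-time algorithm has performance ratio at least $\alpha+(\log n)^{-c}$ at all large sizes $n$.

(b) If 3SAT requires deterministic time $2^{M^{\Omega(1)}}$, then for every small fixed $\epsilon$, no deterministic algorithm attains $\alpha+\epsilon$ in time $2^{n^{\epsilon^{C'}}}$.

We know of no earlier explicit rate of this kind.

The starting point is a feature of Karloff's graphs: their maximum cuts are eigenvectors for the smallest eigenvalue. We modify a unique game so that its intended solution is almost an extreme eigenvector too. The completeness error is then no longer a loss. It becomes part of the noise that the reduction has to add anyway.

This noise comes in lumps, however, and a cut might profit by relying on only a few copies of the game. We therefore keep many copies in an unordered pool and replace them at random. A cut that relies on a few copies pays both when one of them leaves and when a competitor arrives. The payment exceeds the profit because $\rho^2<1/2$. Finally, the intended solution needs another game to choose a member of the pool. This leads to $\log(1/\epsilon)$ pools, each half as noisy as the next.

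The limits of the result should be noted. The reduction behind Corollary 2(a) takes quasipolynomial time. The constant $c$ is tiny, and we do not claim that the rate is optimal. We use the preprint [OAI1] as a black box.

### 1.1 A Summary of the Tools

Consider functions on $\{\pm1\}^{\mathcal A}$ with the uniform measure, or on $\mathbf R^{\mathcal A}$ with the Gaussian measure. The operator $T_x$ multiplies the part of degree $j$ by $x^j$. For $0<x<1$ put $\|f\|_x^2=\langle f,T_xf\rangle$. We write $T=T_\rho$ and fix $r=0.8$.

A function on the cube is identified with its multilinear polynomial; this preserves inner products. Let $D_af$ be the part of $f$ that is odd in coordinate $a$. The *influence* of $a$ is $E(D_af)^2$. We set $\mathrm{sgn}\,0=0$.

**(A) Unique games.** $UG(\eta)$ asserts that, for some prime $q$, 3SAT reduces in polynomial time to weighted systems of equations $x_v-x_u=c \pmod q$ with $u\ne v$ and total weight 1. For a satisfiable formula, some assignment satisfies weight at least $1-\eta$. Otherwise, none satisfies weight more than $\eta$.

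**(B) Parallel repetition** [DS]. If a projection game (weights and parallel edges allowed) has value at most $v$, then its $h$-fold repetition has value at most $(4v)^{h/4}$.

**(C) Borell's inequality** [Borell]. If $\phi:\mathbf R^{\mathcal A}\to[-1,1]$ is odd, then $\|\phi\|_x^2\le\Gamma(x)$. Equality holds for $\phi_w=\mathrm{sgn}\langle w,\cdot\rangle$.

**(D) Hypercontractivity** [O'D, Chapter 10]. If $g$ has Efron-Stein degree at most $j$ on a product of uniform spaces of size $2m$, then $Eg^4\le(18m)^j(Eg^2)^2$.

**(E) Invariance.** Let $\epsilon$ be small and let $\tau=\epsilon^{C_0}$, for a large absolute constant $C_0$. Call a unit vector $w$ *flat* if $w_a^2\le4\tau$ for all $a$. Let $w,w'$ be flat and let $\sigma$ be uniform on the cube.

* (E1) Suppose that $g$ is odd, $\|g\|_2\le3/\epsilon$, and all influences of $g$ are at most $\tau^{1/3}$. Then $E|Tg|$ and $E[\mathrm{sgn}\langle w,\cdot\rangle\,Tg]$ change by at most $\epsilon$ when the cube is replaced by Gaussian space.
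* (E2) If $\sigma'$ comes from $\sigma$ by independent flips, with $E\sigma_a\sigma'_a=x_a$, then $E[\mathrm{sgn}\langle w,\sigma\rangle\,\mathrm{sgn}\langle w',\sigma'\rangle]$ is within $\epsilon$ of $\Gamma(\sum_a x_aw_aw'_a)$.
* (E3) If every $x_a$ equals $x\in[0,r]$, then given $\sigma$, the law of $\langle w,\sigma'\rangle$ is within Kolmogorov distance $O(\max|w_a|)$ of the normal law with mean $x\langle w,\sigma\rangle$ and variance $1-x^2$.

Here (E3) is the Berry-Esseen theorem, and (E2) is the two-dimensional central limit theorem with polynomial error. For (E1), use the invariance principle [MOO, IM]: for a 1-Lipschitz function of two multilinear polynomials of degree at most $j$, norm at most 1 and influences at most $\tau'$, the two expectations differ by at most $2^{O(j)}\tau'^{1/6}$. Truncate $Tg$ at degree $O(\log\frac1\epsilon)$, clip it at $\pm\epsilon^{-4}$, and make sgn linear on $[-\epsilon^5,\epsilon^5]$. These changes cost $o(\epsilon)$, and the remaining error is $\epsilon^{-O(1)}\tau^{1/18}$.

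## 2 Upper Bounds on Every Performance Ratio

Fix
$$\theta=10^{-4},\qquad p=1-\theta,\qquad t_0=\ln(1/\rho),\qquad t_1=\ln(1/p).$$
Four more absolute constants will be chosen, in the order $\lambda,s,k,\eta$. The constants implicit in Lemmas 6 and 7 and in Theorem 8 do not depend on $s$, $k$ or $\eta$. Given $\epsilon$, let
$$m=\lceil1/\epsilon\rceil,\qquad H=\lceil\log_2(1/\epsilon)\rceil,$$
and let $h$ be a large enough constant multiple of $H$.

Take the system given by $UG(\eta)$ and scale its weights by $1-\eta$. Add $m$ equations on disjoint pairs of new variables, each of weight $\eta/m$. In the satisfiable case, by violating the right number of new equations, we get an assignment $x$ that violates weight within $\epsilon$ of $\eta$. In the unsatisfiable case, no assignment satisfies weight more than $2\eta$.

The system defines a reversible walk on its variables. From $u$, choose an equation containing $u$ with probability proportional to its weight, write it as $x_v-x_u=c$, and go to $v$ with *shift* $c$.

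Identify $\mathbf Z_q^h$, with basis $\mathbf e_1,\ldots,\mathbf e_h$, with the field $\mathbf F$ of order $q^h$. A *node* consists of:

* a variable $u_{\beta,j}$ for each $\beta\in\mathbf F^*$ and $1\le j\le h$, drawn from the stationary distribution;
* a *table* with one *entry* for each $a\in\mathbf F$. The entry is a uniform *pointer* $z_a\in\{1,\ldots,m\}$ together with a uniform *sign* $\sigma_a$.

All these choices are independent. A *move* picks $(\beta,j)$ uniformly and lets $u_{\beta,j}$ take one step, say with shift $c$. It then translates the table, sending position $a$ to $a+\beta\cdot(c\,\mathbf e_j)$.

Let $\Lambda$ be the identity minus the operator of one move, and let $\nu$ negate all signs in the table. Define
$$\mathcal L=\frac{\Lambda/\eta+e\,(I-\nu\exp(-\Lambda/\eta))}{2+e}.$$
Then $\exp(-t\mathcal L)$ is a reversible Markov semigroup. On functions odd under $\nu$, we have $\mathcal L=\Phi(\Lambda/\eta)$, where
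$$\Phi(y)=\frac{y+e+e^{1-y}}{2+e}.$$
This function is 1-Lipschitz for $y\ge0$, and its minimum is $\Phi(1)=1$. Hence the *excess* $\mathcal X=\mathcal L-\frac12(I-\nu)$ satisfies
$$\mathcal X\succeq0,\qquad \mathcal X\succeq\frac{\Lambda}{5\eta}-I.\tag{1}$$

A *configuration* consists of independent nodes arranged in levels. Level 0 has one node, the *root*, and each of the levels $1,\ldots,H$ has $m$ nodes. Pointers at level $\ell-1$ are read as names of nodes of level $\ell$. The *cell* of a node is the set of entries that point to it.

For a node $i$ other than the root, let $F_i$ negate the signs in its cell, let $C_i$ average over those signs, and let $E_i$ average over the node itself, table included. (Define $E_i$ for the root as well.) For $1\le\ell\le H$ define the following operators, where $a$ ranges over the entries of level $\ell-1$ and $i$ over the nodes of level $\ell$:
$$N_\ell=\sum_aD_a,\qquad N_\ell+Z_\ell=\sum_a(I-\text{average over entry }a),$$
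$$J_\ell=\sum_i(I-E_iC_i),\qquad O_\ell=\sum_i\tfrac12(I-F_i).$$
Thus $N_\ell$ is the degree in the signs, and $Z_\ell\succeq0$ counts the further entries on which a term depends. For $\ell\geq0$, let $X_\ell$ be the sum of $\mathcal X_i$ over level $\ell$.

**Lemma 3.** The operators $\Lambda_i,\nu_i,E_i,F_i,C_i,N_\ell,Z_\ell$ are self-adjoint and commute. Also $O_\ell\preceq N_\ell$ and $O_\ell\preceq J_\ell$.

*Proof.* Self-adjointness follows from reversibility. Expand a function as $\sum_S\sigma_Sg_S$ in the signs of level $\ell-1$. Each of $N_\ell,F_i,C_i$ multiplies term $S$ by a number determined by $S$ and the pointers in $S$. Averaging over an entry $a$ kills the terms with $a\in S$ and does not affect the multipliers of the other terms. So these operators commute with one another, with $Z_\ell$, and with each $E_j$ of level $\ell-1$.

They and $Z_\ell$ are unchanged when entries are permuted or signs are negated, so they commute with $\Lambda_j$ and $\nu_j$. The operators $\Lambda_j,\nu_j,E_j$ commute with one another, and the remaining pairs act on disjoint variables. Finally, $O_\ell$ counts the cells that meet $S$ in an odd number of entries, which gives both inequalities. ■

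Let $\gamma_\ell=2^{\ell-1}/(2^H-1)$, so that $\gamma_1+\cdots+\gamma_H=1$ and $\gamma_0\le\epsilon$. Define
$$K_\ell=(1-s-\lambda s)\,t_0(N_\ell+Z_\ell)+s\big[(t_0-t_1)N_\ell+t_1J_\ell\big]+\lambda s\Big[(t_0-t_1)N_\ell+t_1\sum_{i\in\text{level }\ell}\mathcal L_i\Big],$$
$$L=\gamma_0\lambda st_1\mathcal L_{\rm root}+\sum_{\ell=1}^H\gamma_\ell K_\ell .$$
Then $e^{-L}$ is a reversible Markov operator on configurations.

We can now describe the graph. Its vertices are the orbits of configurations under two kinds of *symmetries*:

* the map $\nu_iF_i$, for any node $i$ other than the root;
* any permutation of the nodes of one level, with the pointers to them renamed accordingly.

To sample an edge, draw a configuration $\omega$, draw $\omega'$ from $\omega$ by $e^{-L}$, and join the orbits of $\omega$ and $\nu_{\rm root}\omega'$. The weight of an edge is its probability.

Call a function *admissible* if it is invariant under the symmetries and odd under $\nu_{\rm root}$. A cut is an invariant $\pm1$ function. If its parts that are odd and even under $\nu_{\rm root}$ are $f$ and $f_{\rm even}$, then its weight is
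$$\tfrac12\big(1+\langle f,e^{-L}f\rangle-\langle f_{\rm even},e^{-L}f_{\rm even}\rangle\big)\le\tfrac12\big(1+\langle f,e^{-L}f\rangle\big).\tag{2}$$
Here $f$ is admissible and $|f|\le1$.

The product of $\nu_iF_i$ over level $\ell$ negates all signs of levels $\ell-1$ and $\ell$. So an admissible function is odd in the signs of every level. Moreover, the space of functions fixed by all $\nu_iF_i$ is preserved by the operators of Lemma 3, and on that space
$$\sum_{i\in\text{level }\ell}\mathcal L_i=O_\ell+X_\ell\qquad(\ell\ge1).\tag{3}$$

**Lemma 4.** The semidefinite program of the graph has value at most $\frac{1+\rho}2$. If the formula is satisfiable, some cut has weight at least $\frac{1+\rho}2-O(\epsilon/\eta)$.

*Proof.* On admissible functions $N_\ell\succeq I$ and $J_\ell\succeq O_\ell\succeq I$. By (1) and (3), $L\succeq t_0I$, so $e^{-L}\preceq\rho I$. The computation in (2), applied to each coordinate of a vector solution, gives the first assertion.

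Now suppose that the formula is satisfiable. Give each node the *label*
$$\sum_{\beta\in\mathbf F^*}\beta\cdot(x_{u_{\beta,1}},\ldots,x_{u_{\beta,h}})\in\mathbf F.$$
The *value* of a node is the sign of the entry at its label, times the value of the node to which that entry points. At level $H$ the second factor is omitted. Let $f$ be the value of the root. It is admissible and $\pm1$-valued.

Evaluating $f$ follows one path, which uses one entry and one node of each level. Hence $N_\ell f=f$, $Z_\ell f=0$ and $J_\ell f=f$.

Next fix a node with value $v$. A move along a satisfied equation preserves $v$. A move along a violated equation makes us read the old table at the label plus an error $\beta\cdot(c\,\mathbf e_j)$, with $c\neq0$. The values read at different entries are orthonormal as functions of the table.

Condition on the variables of the node. For each $(j,c)$ at most one $\beta$ produces a given error, so each error has probability at most $q/|\mathbf F^*|$. The total probability of an error is an average of $h|\mathbf F^*|$ independent terms in $[0,1]$, whose mean is within $\epsilon$ of $\eta$. Therefore
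$$\|(\Lambda-\eta)v\|_2^2\le\epsilon^2+2q/|\mathbf F^*|\le2\epsilon^2 .$$
Since $v$ is odd under $\nu$, this gives $\|(\mathcal L-I)v\|_2\le2\epsilon/\eta$.

Only the node on the path matters at each level, and its identity is determined by the levels before it. So $\langle f,Lf\rangle\le t_0+O(\epsilon/\eta)$. By Jensen's inequality, $\langle f,e^{-L}f\rangle\ge\rho-O(\epsilon/\eta)$. ■

We turn to the unsatisfiable case. Fix $\ell\ge1$, and abbreviate $N_\ell,Z_\ell,J_\ell,O_\ell$ to $N,Z,J,O$. Write $X$ for $X_{\ell-1}$.

Let $\mathcal A$ be the set of entries of level $\ell-1$. Their signs form a cube $\{\pm1\}^{\mathcal A}$. We call the rest of the configuration the *context*. In each context a function of configurations is a function on this cube, and $T=\rho^N$. Put
$$A=\rho^{N+Z}e^{-\lambda st_1X/2},\qquad B=(\rho/p)^Np^J,\qquad B'=(\rho/p)^Np^O .$$
By Lemma 3,
$$0\preceq A\preceq T\preceq B'\preceq T_r,\qquad 0\preceq B\preceq B'.$$

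Substitute (3) in $L$, and charge the excess of each level to the next one, using $\gamma_{\ell-1}=\gamma_\ell/2$. All the operators commute and the exponential is convex. So for admissible $f$,
$$\langle f,e^{-L}f\rangle\le\sum_{\ell=1}^H\gamma_\ell\,\big\langle f,\big[(1-s-\lambda s)A+sB+\lambda sB'\big]f\big\rangle,\tag{4}$$
where $A,B,B'$ depend on $\ell$.

Three lemmas will bound each term. Let $\Pi$ be the spectral projection onto $\{N\le k,\ Z+X\le k\}$, and $\Pi'$ the one onto $\{N\le k,\ Z+X>k\}$. Given $f$, call a context *good* if, in that context, $\|\Pi f\|_2\le1/\epsilon$ and every influence of $\Pi f$ is at most $\tau^3$.

**Lemma 5.** Suppose that the formula is unsatisfiable, $\eta\le10^{-4}$ and $5\eta(k+1)\le0.04$. If $|f|\le1$, then the context is good with probability at least $1-\epsilon$.

The second lemma says that a nearly optimal function is close to a halfspace, with an error *linear* in its deficit. For $b\in\mathbf R^{\mathcal A}$, let $w(b)=b/|b|$ if $|b|\ge1/2$. Otherwise let $w(b)$ be the unit vector with equal positive coordinates. We take $h$ large enough that $|\mathcal A|\ge\tau^{-3}$.

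**Lemma 6.** Let $f,g$ be odd functions on the cube, with $|f|\le1$, $\|g\|_2\le2/\epsilon$, and all influences of $g$ at most $\tau$. Let $b$ be the vector of linear coefficients of $g$, let $w=w(b)$, and let $f_0=\mathrm{sgn}\langle w,\sigma\rangle$. Put
$$\delta=\Gamma(\rho)-\|f\|_\rho^2+\|f-g\|_\rho^2 .$$
Then $\delta\ge-2\epsilon$, and for an absolute constant $C_1$,
$$\|f-f_0\|_r^2+\|f-g\|_\rho^2+\big|b-\sqrt{2/\pi}\,w\big|^2\le C_1(\delta+3\epsilon).$$

The third says that, for halfspaces, replacing nodes costs more than the lumpy noise gains. If $w\in\mathbf R^{\mathcal A}$ depends on the context, let $\bar w_a$ be the average of $w_a$ over all pointers of $\mathcal A$ other than $z_a$. Put $V(w)=E|w-\bar w|^2$.

**Lemma 7.** There is an absolute constant $\lambda>0$ with the following property. Let $w$ be flat in every context and invariant under the permutation symmetries of level $\ell$, and let $f_0=\mathrm{sgn}\langle w,\sigma\rangle$. Then
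$$\langle f_0,(B'-B)f_0\rangle\ge(1+3\lambda)\langle f_0,(B'-T)f_0\rangle-O(V(w)+\epsilon).$$

We postpone the three proofs and first show how they fit together.

**Theorem 8.** For a suitable choice of $s,k,\eta$, if the formula is unsatisfiable, then every cut has weight at most $\frac{1+\Gamma(\rho)}2+3\epsilon$.

*Proof.* Let $f$ be admissible with $|f|\le1$. By (2) and (4), it suffices to bound each inner product in (4) by $\Gamma(\rho)+5\epsilon$. Put
$$\Delta=\Gamma(\rho)+5\epsilon-\langle f,Af\rangle,\qquad Y=\langle f,(T-A)f\rangle,\qquad \kappa=\max\big(\rho/r,\;e^{-\lambda st_1/2}\big)^k .$$
On the range of $\Pi'$ we have $A\preceq\kappa T$.

In a good context, let $b$ be the vector of linear coefficients of $\Pi f$. In any other context let $b=0$. Set
$$w=w(b),\qquad f_0=\mathrm{sgn}\langle w,\sigma\rangle,\qquad d=f-f_0 .$$
Since $\Pi$ commutes with the permutation symmetries of level $\ell$, the vector $w$ satisfies the hypotheses of Lemma 7.

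Let $g$ be $\Pi f$ plus the part of $f_0$ of degree above $k$. By (E3), the influences of $f_0$ are $O(\tau^{3/2})$. So Lemma 6 applies to $f$ and $g$ in every good context. Write $E'$ for the integral over the good contexts, and let $\Sigma$ be $E'$ of the left side of the last inequality in that lemma.

In each context, $f-g$ is the orthogonal sum of $\Pi'f$ and the part of $d$ of degree above $k$. Hence
$$\|\Pi'f\|_\rho^2\le\|f-g\|_\rho^2\le\|\Pi'f\|_\rho^2+\kappa\|d\|_r^2 .$$
Also $(1-\kappa)E'\|\Pi'f\|_\rho^2\le Y$. Together these give $E'\|f-g\|_\rho^2\le Y+\kappa\Sigma$. By Lemma 5,
$$E'\delta\le\Gamma(\rho)-\langle f,Tf\rangle+\epsilon+Y+\kappa\Sigma=\Delta-4\epsilon+\kappa\Sigma .$$
Thus $\Sigma\le C_1(\Delta-\epsilon+\kappa\Sigma)$. We will choose $k$ so that $\kappa C_1\le1/2$. Then
$$0\le\Sigma\le2C_1(\Delta-\epsilon).$$
In particular $\Delta\ge\epsilon$. Using $\delta\ge-2\epsilon$, and Lemma 5 for the contexts that are not good, we obtain
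$$\langle d,T_rd\rangle=O(\Delta),\qquad\langle f,Tf\rangle\le\Gamma(\rho)+O(\Delta),\qquad Y=O(\Delta).$$

Let $b^f$ be the vector of linear coefficients of $f$. The bound on $\Sigma$ also gives $E|b^f-\sqrt{2/\pi}\,w|^2=O(\Delta)$. Now $V(b^f)$ is the squared norm of the part of $f$ with $N=1$ and $Z\ge1$. On that part $T-A\succeq\rho(1-\rho)I$, so $V(b^f)=O(Y)$. Since $w\mapsto w-\bar w$ is an orthogonal projection, $V(w)=O(\Delta)$.

Consider the quadratic forms $P(f)=\langle f,(B'-T)f\rangle$ and $R(f)=\langle f,(B'-B)f\rangle$. Both are nonnegative and bounded by the form of $T_r$. For any fixed $\zeta\in(0,1)$, therefore,
$$P(f)\le(1+\zeta)P(f_0)+O(\Delta),\qquad R(f)\ge(1-\zeta)R(f_0)-O(\Delta).$$
Take $\zeta$ with $(1+\lambda)(1+\zeta)\le(1-\zeta)(1+3\lambda)$. Lemma 7 yields $(1+\lambda)P(f)-R(f)\le O(\Delta)$. Consequently
$$\langle f,(B+\lambda B')f\rangle=(1+\lambda)\langle f,Tf\rangle+(1+\lambda)P(f)-R(f)\le(1+\lambda)\Gamma(\rho)+C_2\Delta ,$$
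with $C_2$ absolute. The inner product in (4) is thus at most
$$\Gamma(\rho)+5\epsilon-\big(1-s(1+\lambda+C_2)\big)\Delta .$$
Choose $s=1/(2+\lambda+C_2)$, then $k$ with $\kappa C_1\le1/2$, and then $\eta$ as in Lemma 5. ■

*Proof of Theorem 1.* There are $Hm+1$ nodes. Each has fewer than $hq^h=\epsilon^{-O(1)}$ variables, and $q^h$ entries. So there are $M^{\epsilon^{-O(1)}}$ configurations. In time polynomial in this number we can list the orbits and compute the entries of $e^{-L}$ to inverse polynomial accuracy.

Discard loops, and round the weights down to rationals with total error at most $\epsilon$. Since $1+\Gamma(\rho)=\alpha(1+\rho)$, Lemma 4 and Theorem 8 give the result after $\epsilon$ is divided by a constant. ■

*Proof of Corollary 2.* For (a), take $\epsilon=1/\lceil\log M\rceil$, and add isolated vertices until $n=\lceil M^{\epsilon^{-C}}\rceil$. With $c=1/(2C+2)$ we have $(\log n)^{-c}=\Omega(\sqrt\epsilon)$.

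On a satisfiable formula, the supposed algorithm returns a cut of expected weight at least $\alpha\frac{1+\rho}2+3\epsilon$. As the total weight is at most 1, the cut exceeds $\alpha\frac{1+\rho}2+\epsilon$ with probability at least $2\epsilon$. This never happens on an unsatisfiable formula. So $O(1/\epsilon)$ runs decide 3SAT in quasipolynomial time.

For (b), apply Theorem 1 with $\epsilon/4$ and take $C'$ large enough. ■

It remains to prove the three lemmas.

*Proof of Lemma 5.* First consider the two-prover game in which the provers receive the ends of a walk on the variables, run at rate 1 for time 4. They win if their answers differ by the total shift.

Let $W$ be the operator of one step on pairs (variable, answer), with counting measure on answers. It is a self-adjoint contraction. Two strategies can be merged by picking one of them at random at each variable, so the one-step game has value at most $8\eta$. If $\chi$ is the indicator of a strategy, then $\|\chi\|_2=1$ and
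$$\|W\chi\|_2^2\le E_u\max_a(W\chi)(u,a)\le8\eta .$$
So the time-4 game has value at most $e^{-4}+\sqrt{8\eta}\le1/16$. By (B), its $h$-fold repetition has value at most $2^{-h/2}$.

Now let $g=\Pi f$. Let $y$ denote everything in the configuration except the tables of level $\ell-1$, and put $I_a(y)=E[(D_ag)^2\mid y]$. Then $E\sum_aI_a\le k$.

Fix a node $i$ of level $\ell-1$, and let $a(y)$ be the entry of $i$ that maximizes $I_a(y)$. Consider pairs (configuration, marked entry of $i$), with counting measure on entries. Let $\tilde\Lambda$ be the version of $\Lambda_i$ in which the mark is translated along with the table. The map from $g$ to $G(\omega,a)=D_ag(\omega)$ intertwines $\Lambda_i$ and $\tilde\Lambda$. By (1) and the definition of $\Pi$, the function $G$ lies in the spectral subspace $\tilde\Lambda\le0.04$.

Let $\chi$ be the indicator of $a=a(y)$, and let $U=\chi G/\sqrt{I_a}$, with $0/0=0$. Then
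$$E\sqrt{I_{a(y)}}=\langle U,G\rangle\le\sqrt k\,e^{0.08h}\,\langle U,e^{-4h\tilde\Lambda}U\rangle^{1/2}.$$
Given $y$ and the sequence of moves, the tables are uniform both before and after the moves. So Cauchy-Schwarz gives $\langle U,e^{-4h\tilde\Lambda}U\rangle\le\langle\chi,e^{-4h\tilde\Lambda}\chi\rangle$.

The operator $\tilde\Lambda$ is the average of commuting operators $\tilde\Lambda_\beta$, where $\tilde\Lambda_\beta$ moves only $u_{\beta,1},\ldots,u_{\beta,h}$. By convexity, it is enough to bound each $\langle\chi,e^{-4h\tilde\Lambda_\beta}\chi\rangle$. Once the rest of $y$ is fixed, this is the probability that the strategy $\beta^{-1}a(y)$ wins the $h$-fold repetition of the time-4 game. It is therefore at most $2^{-h/2}$. Summing over $i$,
$$E\max_{a\in\mathcal A}\sqrt{I_a}\le m\sqrt k\,2^{-h/8}.\tag{5}$$

As a function of the entries of $\mathcal A$, each $D_ag$ has degree at most $2k$. By (D) and Markov's inequality, given $y$, the probability that some influence exceeds $\tau^3$ is at most
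$$(18m)^{2k}\tau^{-6}\,\max_aI_a\,\sum_aI_a .$$
A probability is at most its fourth root. By Cauchy-Schwarz and (5), the unconditional probability is at most $\epsilon^{-O(k)}2^{-h/16}$. This is below $\epsilon/2$ when $h$ is a large enough multiple of $H$. Finally, $\|\Pi f\|_2>1/\epsilon$ in contexts of probability at most $\epsilon^2$. ■

*Proof of Lemma 7.* The operator $B$ has the following description. Choose a set $S$ of nodes of level $\ell$, each independently with probability $\theta$. Resample these nodes and the signs in their cells, and then apply $T_{\rho/p}$. The pointers of $\mathcal A$ do not change.

Let $w'$ be the value of $w$ in the new context. Let $\mu_i$ be the sum of $w_a^2$ over cell $i$, define $\mu_i'$ likewise, and put $Q=E\sum_i\mu_i^2$. Let $\xi_i=1_S(i)-\theta$. With sums on $a$ taken over the cells outside $S$, define
$$c=\sum_aw_aw'_a,\qquad D=\sum_a(w_a-w'_a)^2,\qquad x=\sum_i\xi_i\mu_i,\qquad x'=\sum_i\xi_i\mu'_i,\qquad y=p-c .$$
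The cells outside $S$ carry total weight $p-x$ in $w$ and $p-x'$ in $w'$. So $2y=x+x'+D$. Cauchy-Schwarz gives $c^2\le(p-x)(p-x')$, that is, $y^2\le pD+xx'$. Put $\Xi=E[xx']$. Then
$$Ey=\tfrac12ED,\qquad Ey^2\le ED+\Xi .\tag{6}$$

The function $\Gamma''$ is increasing, and $(\rho/p)\Gamma''(\rho/p)/(2\Gamma'(\rho))<0.47$. (As $p\to1$ this quantity tends to $\rho^2/(2-2\rho^2)$. This is where we use $\rho^2<1/2$.) By (E2), Taylor's theorem and (6),
$$\langle f_0,Bf_0\rangle\le E\,\Gamma(\rho c/p)+\epsilon\le\Gamma(\rho)+\epsilon-\frac\rho p\,\Gamma'(\rho)\,\big(0.03\,ED-0.47\,\Xi\big).\tag{7}$$
We will show that $\Xi$ is negligible compared with $ED$.

Given $S$ and everything that is not resampled, $x$ and $x'$ are independent and identically distributed. So $\Xi$ is a nonnegative quadratic form $\Xi(\mu)$, bounded by $Ex^2=\theta pE|\mu|^2$. Let $\hat\mu$ be the average of $\mu$ over the pointers of $\mathcal A$. Then
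$$\Xi(\mu)\le2\,\Xi(\hat\mu)+2E|\mu-\hat\mu|^2 .$$

To bound the second term, let $\tilde\mu_i$ be the sum of $\bar w_a^2$ over cell $i$, and let $\mu_i^*\le1$ be its average over the pointers. Taking square roots coordinatewise, $|\sqrt\mu-\sqrt{\tilde\mu}|\le|w-\bar w|$. As a function of the pointers, $\tilde\mu_i$ is a sum of independent terms, and the variances of the $\tilde\mu_i$ add up to at most $4\tau$. Hence
$$E|\sqrt{\tilde\mu}-\sqrt{\mu^*}|^2\le\sum_iE|\tilde\mu_i-\mu_i^*|\le2\sqrt{m\tau}.$$
It follows that
$$E|\mu-\hat\mu|^2\le E|\mu-\mu^*|^2\le4E|\sqrt\mu-\sqrt{\mu^*}|^2=O(V(w)+\epsilon).$$

For the first term, take the Efron-Stein decomposition $\hat\mu_i=\sum_U\hat\mu_{i,U}$ over sets $U$ of nodes of level $\ell$. A component survives the conditioning exactly when $U\cap S=\emptyset$. Therefore
$$\Xi(\hat\mu)=\sum_Up^{|U|}\Big[\theta^2\Big\|\sum_{i\in U}\hat\mu_{i,U}\Big\|_2^2+\theta p\sum_{i\notin U}\|\hat\mu_{i,U}\|_2^2\Big].$$
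By permutation symmetry, $\hat\mu_{i,U}$ is the same for all $i\notin U$. Since $\sum_i\hat\mu_i=1$, it equals $1/m$ if $U=\emptyset$, and $-\sum_{j\in U}\hat\mu_{j,U}/(m-|U|)$ otherwise.

So for $1\le|U|\le m/2$ the second term in the bracket is at most the first, provided that $m\ge2/\theta$. The second terms for all other $U$ contribute at most $1/m+p^{m/2}=O(\epsilon)$. Using $\theta|U|p^{|U|}\le1-p^{|U|}$, we get
$$\Xi(\hat\mu)\le2\theta\sum_U(1-p^{|U|})\sum_i\|\hat\mu_{i,U}\|_2^2+O(\epsilon)\le\theta\,E|\mu-\mu'|^2+O(\epsilon).$$
The cells outside $S$ contribute at most $4D$ to $|\mu-\mu'|^2$. Those in $S$ contribute at most $2\theta Q$ in expectation. Thus
$$\Xi\le8\theta\,ED+4\theta^2Q+O(V(w)+\epsilon).\tag{8}$$

On the other hand, $E(x+x')^2\ge2\theta pQ$. Since $D\le4$, we also have $(x+x')^2=(2y-D)^2\le8y^2+8D$. With (6) this gives
$$\theta Q\le16\,ED+8\,\Xi .\tag{9}$$
Substituting (9) in (8) yields $\Xi\le0.01\,ED+O(V(w)+\epsilon)$. Now (7) and (9) show that, for an absolute $c_1>0$,
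$$\langle f_0,Bf_0\rangle\le\Gamma(\rho)-c_1Q+O(V(w)+\epsilon).$$

The operator $B'$ negates the signs of each cell with probability $\theta/2$ and then applies $T_{\rho/p}$. The resulting correlation $(\rho/p)\sum_i\pm\mu_i$ has mean $\rho$ and variance $O(Q)$. By (E2) and Taylor's theorem, $\langle f_0,B'f_0\rangle\le\Gamma(\rho)+O(Q+\epsilon)$. Also $|\langle f_0,Tf_0\rangle-\Gamma(\rho)|\le\epsilon$. Hence, for an absolute $\lambda>0$,
$$\langle f_0,(T-B)f_0\rangle\ge3\lambda\langle f_0,(B'-T)f_0\rangle-O(V(w)+\epsilon),$$
which is the assertion. ■

Lemma 6 rests on a statement about Gaussian space. For $t\ge0$, let $\psi_x(t)$ be the probability that a standard normal variable has absolute value at most $tx/\sqrt{1-x^2}$. Then $T_x\phi_w=\mathrm{sgn}(t)\,\psi_x(|t|)$, where $t=\langle w,\cdot\rangle$.

**Claim 9.** If $\phi:\mathbf R^{\mathcal A}\to[-1,1]$ is odd, then for some unit vector $v$,
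$$\|\phi-\phi_v\|_\rho^2\le1000\,\big(\Gamma(\rho)-\|\phi\|_\rho^2\big).$$

*Proof.* Write the vector of linear coefficients of $\phi$ as a nonnegative multiple of a unit vector $v$. Put
$$t=\langle v,\cdot\rangle,\qquad d=\phi-\phi_v,\qquad \delta=\Gamma(\rho)-\|\phi\|_\rho^2,\qquad W_x=E|d|\psi_x(|t|),\qquad \zeta=E|d||t| .$$
Since $d$ and $t$ have opposite signs, the linear part of $d$ is $-\zeta t$, and
$$\Gamma(x)-\|\phi\|_x^2=2W_x-\|d\|_x^2 .\tag{10}$$

Suppose first that $\zeta\ge0.15$. The linear part of $\phi$ then has norm $\sqrt{2/\pi}-\zeta\le0.648$. As $\phi$ is odd,
$$\|\phi\|_\rho^2\le\rho^3+(\rho-\rho^3)(0.648)^2<\Gamma(\rho)-0.004 .$$
The claim follows because $\|d\|_\rho^2\le4$.

Now let $\zeta<0.15$. By (C) and (10), $\|d\|_r^2\le2W_r$. By concavity of $\psi_\rho$,
$$W_r\le\frac{r\sqrt{1-\rho^2}}{\rho\sqrt{1-r^2}}\,W_\rho .$$
The nonlinear parts of $d$ have degree at least 3, so
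$$\|d\|_\rho^2\le\rho\zeta^2+(\rho/r)^3\big(\|d\|_r^2-r\zeta^2\big)\le0.18\,\zeta^2+1.8\,W_\rho .$$
Here we used $\rho-\rho^3/r^2<0.18$ and $\rho^2\sqrt{1-\rho^2}<0.9\,r^2\sqrt{1-r^2}$.

Next, $\psi_\rho(|t|)\ge0.65\min(|t|,1)$ and $E[t^2;|t|>3]<0.03$. Hence
$$E\frac{|d|\,t^2}{\psi_\rho(|t|)}\le\frac{3\zeta+0.06}{0.65}<1,$$
and Cauchy-Schwarz gives $\zeta^2\le W_\rho$. By (10), $\delta\ge0.02\,W_\rho$, and so $\|d\|_\rho^2\le2W_\rho\le100\,\delta$. ■

*Proof of Lemma 6.* We have $\delta=\Gamma(\rho)-2\langle f,Tg\rangle+\|g\|_\rho^2$. On Gaussian space let $\phi=\mathrm{sgn}(Tg)$. By (E1), $\langle f,Tg\rangle\le\langle\phi,Tg\rangle+\epsilon$. Hence
$$\delta+2\epsilon\ge\big(\Gamma(\rho)-\|\phi\|_\rho^2\big)+\|\phi-g\|_\rho^2\ge0 .$$
Put $\delta'=\delta+3\epsilon\ge\epsilon$. By Claim 9, $\|g-\phi_v\|_\rho^2=O(\delta')$ for some unit $v$.

Comparing linear parts gives $|b-\sqrt{2/\pi}\,v|^2=O(\delta')$. Therefore $|v-w|^2=O(\delta')$; if $|b|<1/2$, this holds because $\delta'$ is then bounded below. Also
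$$\|\phi_v-\phi_w\|_\rho^2=2\Gamma(\rho)-2\Gamma(\rho\langle v,w\rangle)=O(|v-w|^2).$$
So both $\|g-\phi_w\|_\rho^2$ and $|b-\sqrt{2/\pi}\,w|^2$ are $O(\delta')$.

We return to the cube. The vector $w$ is flat, and by (E3) the influences of $f_0$ are $O(\sqrt\tau)$. So (E1) applies to $d'=g-f_0$, and
$$\|d'\|_\rho^2=\langle g,Td'\rangle-\langle f_0,Td'\rangle\le\langle g-\phi_w,Td'\rangle+\epsilon\le\|g-\phi_w\|_\rho\|d'\|_\rho+\epsilon .$$
Thus $\|d'\|_\rho^2=O(\delta')$.

Finally, let $d=f-f_0$, $t=\langle w,\sigma\rangle$ and $W=E|d|\psi_\rho(|t|)$. Let $\sigma'$ be $r$-correlated with $\sigma$, and let $t'=\langle w,\sigma'\rangle$. By symmetry, $|d|\le2$ and (E3),
$$\|d\|_r^2\le E|d(\sigma)||d(\sigma')|\le4E\big[|d(\sigma)|;\ |t'|\le|t|\big]=O(W+\epsilon).$$
Again by (E3), $-\langle d,Tf_0\rangle\ge W-\epsilon$. Expanding $\delta$ and using (E2),
$$\delta=\Gamma(\rho)-\|f_0\|_\rho^2-2\langle d,Tf_0\rangle-2\langle d,Td'\rangle+\|d'\|_\rho^2\ge2W-3\epsilon-O\big(\sqrt{(W+\epsilon)\delta'}\big).$$
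Hence $W=O(\delta')$. This bounds $\|d\|_r^2$, and also $\|f-g\|_\rho^2=\|d-d'\|_\rho^2$, by $O(\delta')$. ■

Our configurations contain $\mathrm{poly}(1/\epsilon)$ independent signs, which is what limits the margin to a power of $\log n$. We expect that this limit is not the truth.

**Conjecture 10.** Corollary 2(a) holds for every $c>0$.

## 3 Acknowledgments

Several ideas here are borrowed. Matching a cut to an extreme eigenvalue is the method of [Karloff]. Noisy tables indexed by labels come from [KKMO]. Unordered tuples were used to hide a coordinate by Raghavendra and Steurer [RS]. Stability versions of Borell's inequality, in other norms, are due to Mossel and Neeman [MN] and Eldan [Eldan]. Polynomial error bounds for Majority is Stablest were obtained in [EMR].
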